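\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{algorithm,algorithmic}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\lo}{\underline{J}}
\newcommand{\up}{\overline{J}}
\newcommand{\Bi}{B_{\rm init}}
\newcommand{\JS}{J_{\rm SW}}
\newcommand{\JB}{J_{\rm BE}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A short convergence proof for branch-and-bound in switching linear regression and bounded-error estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Lauer's theorem that his branch-and-bound algorithm for switching linear regression stops after finitely many iterations. The lower bound on a box is the squared norm of a perturbed residual vector, so one triangle inequality shows that small boxes are never split. The proof uses no limit and no analysis of the classification of the data. It also yields an explicit iteration bound, which does not grow with the number of data when the size of the regressors and the optimal mean squared error are fixed. The same argument covers bounded-error estimation with the saturated squared loss. For the loss that counts outliers, we show that the original statement fails on a data set of three points, and we prove a corrected version.
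\end{abstract}

\section{Introduction}

The paper is concerned with two estimation problems from hybrid system identification \cite{Paoletti07}. In switching linear regression, a fixed number of linear models are fitted to data without knowing which model produced which point. In bounded-error estimation, one model is fitted under a loss that saturates beyond a threshold. Both problems are nonconvex, and Lauer \cite{Lauer18} proposed to solve them by branching on the model parameters. His main result, Theorem~1 of \cite{Lauer18}, states that the algorithm for switching regression reaches any positive relative tolerance in finitely many iterations. His Theorem~2 is the corresponding statement for bounded-error estimation.

The proof in \cite{Lauer18} follows four lemmas on the lower bounds. It takes as given that the active boxes shrink to points, passes to the limit in each term of the lower bound, and reassembles the cost from the sets of points with constant classification. The shrinking is not immediate, since a best-first search can leave a box waiting while it refines others. General convergence theory offers two ways to complete such an argument. The first extracts an infinite nested sequence of boxes, and requires that the subdivision be exhaustive and the bounds consistent along this sequence \cite{Horst96}. It is applied to bounds obtained by grouping the data in \cite{Cao19,Hua21}, and a recent instance is \cite{Tang26}. The second finds a box of small volume and controls aspect ratios to deduce that its diameter is small \cite{Balakrishnan91}. This does not apply as it stands, because the symmetry-breaking step of \cite{Lauer18} can create arbitrarily thin boxes. In both cases, the tightness of the particular lower bound remains to be proved.

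\paragraph*{Contribution}
We prove the main theorem of \cite{Lauer18}, for the same algorithm and under the same assumptions, from one inequality (Lemma~\ref{lem:gap}) and a count of the cuts along a branch (Lemma~\ref{lem:count}). No outside result is invoked, and no limits, nested sequences or volumes appear. The general plan is classical: counting levels is the usual way to bound the work of geometric branch-and-bound methods \cite{Schobel10,Scholz12}, and an error estimate linear in the box size is given for a sum of pointwise minima in \cite[Prop.~3]{Consolini19}. The simplification comes from reading the whole lower bound, least squares terms included, as one squared norm. It then becomes irrelevant how the data were classified, and the square root fits the relative stopping test directly. The proof covers all the variants of the lower bound and gives an explicit iteration count.

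We also settle Theorem~2 of \cite{Lauer18}. Its case $p=2$ follows from the same proof. Its case $p=0$ is false as stated, but holds with a suitable tie-breaking rule for all but finitely many thresholds.

\paragraph*{Paper organization}
Section~\ref{sec:general} recalls the algorithm and counts its iterations. The main theorem is proved in Sect.~\ref{sec:switching}, bounded-error estimation is treated in Sect.~\ref{sec:be}, and Sect.~\ref{sec:conclusions} concludes.

\paragraph*{Notation}
Bold letters denote vectors. A box is a set $B=[\g u,\g v]=\prod_k[u_k,v_k]$. We call $\g u$ its base point and $h(B)=\max_k(v_k-u_k)$ its width. As in \cite{Lauer18}, $(t)_+=\max\{0,t\}$ and $(t)_-=\min\{0,t\}$, taken entrywise on vectors. The data are $(\g x_i,y_i)\in\R^d\times\R$, $i=1,\dots,N$, and $e_i(\g w)=y_i-\g w^T\g x_i$ is the $i$th residual of $\g w\in\R^d$. We fix $R>0$ such that $\|\g x_i\|_1\le R$ for all $i$.

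\section{General approach}
\label{sec:general}

Algorithm~\ref{alg:bb} restates the scheme of \cite{Lauer18} for minimizing a cost $J\ge0$ over a box $\Bi\subset\R^D$, whose width we denote by $H$. Each new box $B$ receives a lower bound $\lo(B)\geq 0$ and an upper bound $\up(B)$, the latter being the cost of some candidate solution.

\begin{algorithm}[ht]
\caption{The branch-and-bound scheme of \cite{Lauer18}.\label{alg:bb}}
\begin{algorithmic}
\STATE Set $B\leftarrow\Bi$, $\mathcal B\leftarrow\{B\}$, $\lo\leftarrow0$, and let $\up$ be $+\infty$ or the cost of an initial guess.
\WHILE{$(\up-\lo)/\up>TOL$}
\STATE Take $B$ out of $\mathcal B$ and split it into two children $B^1$, $B^2$.
\STATE Set $\up\leftarrow\min\{\up,\up(B^1),\up(B^2)\}$.
\STATE Put each child with $\lo(B^k)\le\up$ into $\mathcal B$, and discard the others.
\STATE Choose $B\in\mathcal B$ with the smallest lower bound and set $\lo\leftarrow\lo(B)$.
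\ENDWHILE
\RETURN $\up$ and a candidate with this cost.
\end{algorithmic}
\end{algorithm}

The relative gap never exceeds $1$, so we may assume $0<TOL<1$. We read the loop test as
\begin{equation}\label{eq:test}
\lo<(1-TOL)\,\up,
\end{equation}
which also makes sense for $\up\in\{0,+\infty\}$. Empty children are dropped, and an empty list ends the run.

To split a box, one cuts a longest side at its midpoint. The children are the two halves, or sub-boxes of them. Nothing more is needed to count iterations.

\begin{lemma}\label{lem:count}
Let $\delta>0$. If every box split after the first iteration has width greater than $\delta$, then Algorithm~\ref{alg:bb} stops after fewer than $\max\{2,2H/\delta\}^D$ iterations.
\end{lemma}
\begin{proof}
Let $m$ be the least positive integer with $2^{-m}H\le\delta$, so that $2^m\le\max\{2,2H/\delta\}$. Sides never grow from parent to child. Once a coordinate has been cut $m$ times along a branch, its side has length at most $\delta$, so it is never again the longest side of a split box on that branch. Every branch therefore carries at most $mD$ cuts, and the binary search tree has at most $2^{mD}-1$ split nodes, one per iteration.
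\end{proof}

\section{Switching linear regression}
\label{sec:switching}

Let $\Q=\{1,\dots,n\}$ index the modes. The variable is $\g w=(\g w_1,\dots,\g w_n)\in\R^{nd}$, boxes factor as $B=B_1\times\dots\times B_n$ with $B_j=[\g u_j,\g v_j]\subset\R^d$, and the cost is
\begin{equation}\label{eq:cost}
\JS(\g w)=\sum_{i=1}^N\min_{j\in\Q}e_i^2(\g w_j).
\end{equation}

\subsection{Branch-and-bound approach}

To break the symmetry between the modes, \cite{Lauer18} restricts the search to \emph{ordered} vectors, those with $w_{1,1}\le\dots\le w_{n,1}$. When the first coordinate of a mode $j^*$ is cut, the lower half $[\g u^1,\g v^1]$ and the upper half $[\g u^2,\g v^2]$ are trimmed by
\begin{align*}
v^1_{j,1}&\leftarrow\min\{v^1_{j,1},v^1_{j+1,1}\},\qquad j=j^*-1,\dots,1,\\
u^2_{j,1}&\leftarrow\max\{u^2_{j,1},u^2_{j-1,1}\},\qquad j=j^*+1,\dots,n.
\end{align*}
These updates produce sub-boxes of the halves, as allowed in Sect.~\ref{sec:general}. None of them removes an ordered vector, since such a vector satisfies $w_{j,1}\le w_{j+1,1}\le v^1_{j+1,1}$ in the first box and $w_{j,1}\ge w_{j-1,1}\ge u^2_{j-1,1}$ in the second.

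\subsection{Lower bounds}

The bounds of \cite{Lauer18} are built from the quantities
\[
e_i^U(B_j)=e_i(\g u_j)-(\g v_j-\g u_j)^T(\g x_i)_+,\qquad
e_i^L(B_j)=e_i(\g u_j)-(\g v_j-\g u_j)^T(\g x_i)_- .
\]
Let $E_i(B_j)=[e_i^U(B_j),e_i^L(B_j)]$. In $e_i(\g w_j)=e_i(\g u_j)-(\g w_j-\g u_j)^T\g x_i$, each coordinate of $\g w_j-\g u_j$ runs freely from $0$ to the corresponding side length. Hence
\begin{equation}\label{eq:range}
E_i(B_j)\text{ is the range of $e_i$ on $B_j$, and its length is at most }R\,h(B_j).
\end{equation}
The least value of $z^2$ for $z\in E_i(B_j)$ is $\mu_i(B_j)=\big(e_i^U(B_j)\big)_+^2+\big(e_i^L(B_j)\big)_-^2$.

For $j\in\Q$, let $I_j$ be the set of indexes $i$ such that, for every $\g w\in B$, $j$ is the first mode attaining $\min_k e_i^2(\g w_k)$. Let $I_0$ contain all other indexes. Given $\mathcal J\subseteq\Q$, the lower bound of \cite[Lemma~4]{Lauer18} is
\begin{equation}\label{eq:lb}
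\lo(B)=\sum_{i\in I_0}\min_{j\in\Q}\mu_i(B_j)
+\sum_{j\in\mathcal J}\min_{\g w_j\in B_j}\sum_{i\in I_j}e_i^2(\g w_j)
+\sum_{j\in\Q\setminus\mathcal J}\sum_{i\in I_j}\mu_i(B_j).
\end{equation}
It satisfies $\lo(B)\le\JS(\g w)$ for all $\g w\in B$, because each term is at most the contribution of the same data points to~\eqref{eq:cost}. The next inequality goes in the other direction. About the sets $I_0,\dots,I_n$, it only uses that they partition the data.

\begin{lemma}\label{lem:gap}
For every box $B=[\g u,\g v]$ and every $\mathcal J\subseteq\Q$,
\begin{equation}\label{eq:gap}
\sqrt{\JS(\g u)}\le\sqrt{\lo(B)}+\sqrt N\,R\,h(B).
\end{equation}
\end{lemma}
\begin{proof}
The minima in~\eqref{eq:lb} are attained and each index $i$ occurs once. Thus $\lo(B)=\|\g z\|_2^2$, where each $z_i$ lies in $E_i(B_{j_i})$ for some mode $j_i$. The same interval contains $r_i=e_i(\g u_{j_i})$, so $|r_i-z_i|\le R\,h(B)$ by~\eqref{eq:range}. Therefore
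\[
\sqrt{\JS(\g u)}\le\|\g r\|_2\le\|\g z\|_2+\|\g r-\g z\|_2\le\sqrt{\lo(B)}+\sqrt N\,R\,h(B).\qedhere
\]
\end{proof}

\subsection{Convergence}

The assumptions are those of \cite{Lauer18}. We state them for a generic cost $J$, here equal to $\JS$.

\begin{assumption}\label{ass:positive}
The optimal value $J^*=\min_{\g w\in\Bi}J(\g w)$ is positive.
\end{assumption}
\begin{assumption}\label{ass:upper}
For each box $B=[\g u,\g v]$, the upper bound satisfies $\up(B)\le J(\g u)$.
\end{assumption}

Theorem~1 of \cite{Lauer18} is the finiteness assertion below in the case $\mathcal J=\Q$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:positive}--\ref{ass:upper} hold and put $\sigma=\sqrt{J^*/N}$. For any $TOL>0$, Algorithm~\ref{alg:bb} with the lower bounds~\eqref{eq:lb}, where $\mathcal J$ may vary freely from box to box, stops after fewer than
\begin{equation}\label{eq:count}
\max\left\{2,\ \frac{4HR}{\sigma\,TOL}\right\}^{nd}
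\end{equation}
iterations.
\end{theorem}
\begin{proof}
Let $B=[\g u,\g v]$ be split after the first iteration. Its upper bound entered $\up$ when $B$ was created, so $\up\le\JS(\g u)$, and the test~\eqref{eq:test} gives
\[
\lo(B)<(1-TOL)\,\JS(\g u)\le(1-TOL/2)^2\JS(\g u).
\]
Taking square roots and using~\eqref{eq:gap}, we get
\[
\sqrt N\,R\,h(B)>\frac{TOL}{2}\sqrt{\JS(\g u)}\ge\frac{TOL}{2}\sqrt{J^*}.
\]
So Lemma~\ref{lem:count} applies with $\delta=\sigma\,TOL/(2R)$.
\end{proof}

\begin{remark}[Optimality certificate]\label{rem:certificate}
On exit, $(1-TOL)\up\le\JS(\g w)$ for every ordered $\g w\in\Bi$. Indeed, splitting loses no ordered vector. So $\g w$ lies either in a discarded box, and then $\JS(\g w)>\up$, or in a box of the list, and then $\JS(\g w)\ge\lo\ge(1-TOL)\up$. If all modes have the same initial box, a minimizer can be reordered, and we obtain $(1-TOL)\up\le J^*$.
\end{remark}

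\begin{remark}[Noiseless data]
As noted in \cite{Lauer18}, Assumption~\ref{ass:positive} can be dropped if the loop test is $\up-\lo>TOL$. To see this, let $M>0$ bound $\JS$ on $\Bi$. By~\eqref{eq:gap}, a box split after the first iteration then satisfies $TOL<\JS(\g u)-\lo(B)\le2\sqrt{MN}\,R\,h(B)$, and Lemma~\ref{lem:count} applies again.
\end{remark}

\section{Bounded-error estimation}
\label{sec:be}

We now fit a single vector $\g w\in\R^d$, with a threshold $\epsilon$ and one of the costs
\[
\JB^2(\g w)=\sum_{i=1}^N\min\{e_i^2(\g w),\epsilon^2\},\qquad
\JB^0(\g w)=\big|\{i:|e_i(\g w)|>\epsilon\}\big|,
\]
which we refer to as the cases $p=2$ and $p=0$. Boxes are halved along a longest side, without trimming.

\subsection{Lower bounds}

Given a box $B$, let $I_1=\{i:E_i(B)\subseteq[-\epsilon,\epsilon]\}$ and $I_2=\{i:E_i(B)\cap[-\epsilon,\epsilon]=\emptyset\}$, and let $I_0$ contain the other indexes. The bounds used in Theorem~2 of \cite{Lauer18} are
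\begin{align}
\lo(B)&=\sum_{i\in I_0}\min\{\mu_i(B),\epsilon^2\}+\min_{\g w\in B}\sum_{i\in I_1}e_i^2(\g w)+|I_2|\,\epsilon^2 &&\text{for }p=2,\label{eq:lb2}\\
\lo(B)&=|I_2| &&\text{for }p=0.\label{eq:lb0}
\end{align}
Again, each term is at most the contribution of the same data points to the cost at any $\g w\in B$. Whenever the algorithm stops, the argument of Remark~\ref{rem:certificate} therefore gives $(1-TOL)\up\le J^*$.

\subsection{Convergence}

For $p=2$, saturation acts as an extra mode with constant residual $\epsilon$, as observed in \cite{Lauer18}.

\begin{theorem}\label{thm:be2}
Let Assumptions~\ref{ass:positive}--\ref{ass:upper} hold for $J=\JB^2$. With the lower bounds~\eqref{eq:lb2}, the conclusion of Theorem~\ref{thm:main} holds with $d$ in place of $nd$.
\end{theorem}
\begin{proof}
We have $\lo(B)=\|\g z\|_2^2$, where for each $i$ either $z_i\in E_i(B)$ or $z_i=\epsilon$. Put $r_i=e_i(\g u)$ in the first case and $r_i=\epsilon$ otherwise. Then $\JB^2(\g u)\le\|\g r\|_2^2$ and $|r_i-z_i|\le R\,h(B)$, so~\eqref{eq:gap} holds for $\JB^2$. The proof of Theorem~\ref{thm:main} used only this inequality and the two assumptions.
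\end{proof}

Theorem~2 of \cite{Lauer18} also asserts finite convergence for $p=0$ under these assumptions. However, the cost is then discontinuous, and the difference $\JB^0(\g u)-\lo(B)$ need not vanish on small boxes.

\begin{proposition}\label{prop:counter}
Take $d=1$, $\Bi=[0,1]$, $\epsilon=1$ and the data $(3,0)$, $(3,2)$, $(3,5)$. Use the lower bounds~\eqref{eq:lb0}, the upper bounds $\up(B)=\JB^0(u)$, and no initial guess. Then Assumptions~\ref{ass:positive}--\ref{ass:upper} hold, but Algorithm~\ref{alg:bb} does not stop for any $TOL<1/2$.
\end{proposition}
\begin{proof}
The first point is within the threshold for $w\in[0,1/3]$, the second for $w\in[1/3,1]$, and the third for no $w\in[0,1]$. So the cost is $1$ at $w=1/3$ and $2$ elsewhere. All base points are dyadic rationals, hence $\up=2$ after every iteration. A box containing $1/3$ has lower bound $1$ and is never discarded, so the list always holds such a box. The relative gap thus stays at least $1/2$.
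\end{proof}

Convergence is recovered when the optimal value is stable under small changes of the threshold. Related perturbations are used in geometric matching \cite{Breuel03} and in constrained branch-and-bound \cite{Kirst25}. For $t\in\R$, define
\[
F(t)=\min_{\g w\in\Bi}\big|\{i:|e_i(\g w)|>t\}\big|.
\]
This function is nonincreasing, with values in $\{0,\dots,N\}$. So, for all but at most $N$ values of $\epsilon$, there is $\eta>0$ such that
\begin{equation}\label{eq:stable}
F(\epsilon-\eta)=F(\epsilon+\eta)=J^*.
\end{equation}

\begin{theorem}\label{thm:be0}
Let $J=\JB^0$ and suppose that Assumption~\ref{ass:upper} and~\eqref{eq:stable} hold. Use the lower bounds~\eqref{eq:lb0}, and always choose a widest box among those with the smallest lower bound. Then, for any $TOL>0$, Algorithm~\ref{alg:bb} stops after fewer than $\max\{2,2HR/\eta\}^d$ iterations.
\end{theorem}
\begin{proof}
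By Lemma~\ref{lem:count}, it suffices to show that the run stops whenever an iteration ends by choosing a box $B=[\g u,\g v]$ with $h(B)\le\eta/R$. By~\eqref{eq:range}, every $i$ with $|e_i(\g u)|>\epsilon+\eta$ then belongs to $I_2$, so $\lo(B)\ge F(\epsilon+\eta)=J^*$. We show that $\up\le J^*$, which makes the test~\eqref{eq:test} fail.

Let $\g w$ attain $F(\epsilon-\eta)$. It lies in a box $B'=[\g u',\g v']$ that was discarded or is in the list, and $\lo(B')\le\JB^0(\g w)\le J^*$. If $B'$ was discarded, then $\up<\lo(B')\le J^*$. Otherwise $B'$ ties with $B$, so $h(B')\le h(B)\le\eta/R$. Then $|e_i(\g u')|>\epsilon$ implies $|e_i(\g w)|>\epsilon-\eta$, and $\up\le\JB^0(\g u')\le F(\epsilon-\eta)=J^*$.
\end{proof}

\begin{remark}
Neither of the two added hypotheses can simply be omitted. Proposition~\ref{prop:counter} holds for every tie-breaking rule. Now add the point $(4,4)$ to its data. Then~\eqref{eq:stable} holds with $J^*=2$ and $\eta=1/10$. After the first split, all lower bounds are at least $2$, with equality for the box containing $1/3$. A rule that always chooses this box only meets dyadic base points in $[0,1/2]$, whose cost is $3$, and the relative gap remains $1/3$.
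\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The finite convergence of Lauer's algorithm for switching regression follows from a triangle inequality and a count of cuts, and the same holds for the saturated squared loss. For the loss that counts outliers, further hypotheses are needed, and we gave sufficient ones.

The bound~\eqref{eq:count} depends on the data only through $R/\sigma$. This is consistent with the mild dependence on the number of data observed in the experiments of \cite{Lauer18}. However, it is a worst-case bound, and it takes no advantage of the least squares terms in~\eqref{eq:lb}. Quantifying the iterations that these terms save is left for future work.

\end{document}
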